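# Round complexity of stable allocations in uncertain coalitional games with private sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coalitional games in which $N$ agents sample the uncertainty privately, and ask how much coordination it takes to find an allocation lying exactly in the scenario core. The agents broadcast messages of polynomial length, and local computation is free. First, we construct games with integer values of $O(N^2)$ bits on which every protocol needs $\Omega(mN/\log^8N)$ rounds for the worst multi-sample, where $m\ge4$ agents hold private data. For randomly drawn samples we obtain nearly $N^2$ rounds with one sample per agent, and nearly $N^{3/2}$ rounds with any common sample size. For suitably unequal sample sizes, the nearly quadratic bound applies to finding any efficient allocation whose probability of instability is below $1/N$. We then give a protocol with $O(mN)$ rounds, so the worst-case bound is tight up to logarithmic factors. Finally, we show that $O(N^{3/2})$ rounds suffice when the agents evaluate their coalitions on shared samples.

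## 1. Introduction

Agents who cooperate must divide their joint revenue so that no group prefers to leave. When the value of each group is uncertain, this requirement can be imposed on observed data. Pantazis et al. (2022) gave probably approximately correct (PAC) guarantees for the resulting *scenario core*. Pantazis et al. (2023) extended them to private sampling, where each agent tests the coalitions it belongs to on its own samples.

The latter work contains a distributed compression algorithm that uses no communication and may retain exponentially many samples. Its authors point out that a minimal compression calls for coordination. Their guarantees for a single allocation also presuppose that the agents have found that allocation. We determine how much coordination these tasks require.

Iterative payoff distribution was studied by Nedić and Bauso (2013), and the exchange of sampled constraints by Carlone et al. (2014). Procaccia and Rosenschein (2006) count the bits needed to compute solution concepts, while Dobzinski et al. (2014) study the need for interaction in markets. For distributed linear programming, Vempala et al. (2020), Braverman et al. (2019) and Ghadiri et al. (2024) bound the total communication.

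The closest work is that of Assadi et al. (2019). Their version of the algorithm of Clarkson (1995), applied to about $2^N$ constraints in dimension $N$, takes $O(N^2/\log N)$ rounds with polynomial messages. Their lower bound concerns two parties and general coefficients in the plane. For the same number of constraints it is of order $N/\log N$.

Neither bound identifies the answer for games. Coalitional constraints have coefficients in $\{0,1\}$, and we show that two data holders then need only $O(N)$ rounds. Hence no instance with two data holders can give a superlinear bound. With $m$ data holders, the worst-case answer is $mN$ up to logarithmic factors (Theorems 1 and 3). The lower bound applies to finding any exact point of the scenario core. It extends to random samples for the sample sizes listed in Theorem 2, and to compression (Corollary 1). With shared samples, the members of a coalition agree on its value, and $O(N^{3/2})$ rounds suffice (Theorem 4). Private sampling therefore increases the worst-case number of rounds by a polynomial factor.

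The construction starts from pointer chasing (Nisan and Wigderson, 1993) and uses nested scales, as do Assadi et al. (2019). A chain of nearly $N^2$ pointers must reuse each payoff many times. Later agents must then account for what earlier agents have stored in it, without being able to disclose it. We arrange this with decoy tables and masks in the spirit of secret sharing (Shamir, 1979). Our reduction from many parties to one is related to arguments of Jayram (2009) and Braverman et al. (2016).

## 2. Distributed computation of the scenario core

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge3$, and write $x(S)=\sum_{i\in S}x_i$ and $[n]=\{1,\dots,n\}$. Coalitions are non-empty proper subsets of $\mathcal N$, and $\log$ has base two. We identify a realization $\xi$ with its vector of values $(u_S(\xi))_S$. The law $\mathbb P$ of $\xi$ and its support $\Xi$ are unknown. The value $u_{\mathcal N}$ is known, and $x$ is *efficient* if $x(\mathcal N)=u_{\mathcal N}$.

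Agent $i$ has $K_i\ge1$ samples. Its *data* are the numbers $u_S(\xi_i^{(k)})$ with $S\ni i$ and $k\le K_i$. With $\hat u_i(S)=\max_ku_S(\xi_i^{(k)})$, the scenario core is
$$
C(G_K)=\{x\text{ efficient}:\ x(S)\ge\hat u_i(S)\ \text{ for all } i \text{ and all } S\ni i\}.
$$
The probability of instability of $x$ is $V(x)=\mathbb P\{\xi: x(S)<u_S(\xi)\text{ for some }S\}$.

**Assumption 1.** (i) All samples are independent with law $\mathbb P$. (ii) $C(G_K)$ is non-empty for every multi-sample from $\Xi$. (iii) All values are integers of at most $L$ bits.

Conditions (i) and (ii) are those of Pantazis et al. (2023). Condition (iii) lets us measure messages.

**Definition 1.** In each round of a *protocol*, all agents simultaneously broadcast $b$ bits each. A message may depend on the sender's data, on earlier messages and on random coins. The output is determined by the messages and by public information. An instance has $m$ *data holders* if the data of all but $m$ specified agents are public.

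## 3. Lower bounds on coordination with private sampling

### 3.1 Worst-case multi-samples

**Theorem 1.** There are absolute constants $c,\nu_0>0$ with the following property. Fix any sample sizes, let $4\le m\le N$, suppose that $\nu:=N/\log(Nb)\ge\nu_0$, and put $\bar m=\min\{m,\nu\}$. Consider a protocol with
$$
r<c\,\bar m\,\nu/\log^6\bar m \tag{1}
$$
rounds. There is a game satisfying Assumption 1 with $L=O(N^2)$, and a multi-sample of positive probability with $m$ data holders, for which the output lies in $C(G_K)$ with probability below $1/10$.

For polynomial $b$, the right-hand side of (1) is $\Omega(mN/\log^8N)$.

*Proof:* We hide a symbol behind $R$ pointers (Steps 1 and 2). We then build a feasible linear system all of whose solutions reveal it (Steps 3 to 5), and turn the system into a game (Step 6).

Let $c_1>0$ be a small constant. Let $g$ be the largest power of two not above $c_1\nu/\log^3\bar m$, and $T=2^d$ the largest power of two not above $\min\{g,\bar m/2\}$. For large $\nu_0$ we have $d\ge1$. The number $R=Tg$ is at most $N^2$ and, for small $c$, at least the right-hand side of (1). Let $n$ be the least power of two with $n\ge10^4N^9b$, and put $\Lambda=n^{d+3}$.

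**Step 1: symbols, registers and tables.** Divide the *times* $\tau\in[R]$ into *stages* $I_t=\{tg+1,\dots,(t+1)g\}$ for $0\le t<T$, and let $t(\tau)$ be the stage of $\tau$. Let $t_1,\dots,t_d$ be the bits of $t$, least significant first. Let $\operatorname{lev}(t,t')$ be the largest $\lambda$ with $t_\lambda\ne t'_\lambda$, or zero if $t=t'$. Write $\lceil\tau\rceil_\lambda=2^\lambda\lceil\tau/2^\lambda\rceil$. For $\lambda\le d$, this time lies in the stage of $\tau$.

A *digit* is a pair $\alpha=(l,\tau)$ with *level* $0\le l\le d$ and $2^l\mid\tau$. There are fewer than $2R$ digits. The *scale* of $\alpha$ is
$$
\sigma_\alpha=\Lambda^{2^{l+1}-\tau}.
$$
Two digits belong to the same *register* if they have the same level $l$ and their times are congruent modulo $2^lg$. The earlier one is a *predecessor* of the later one. Each level has $g$ registers.

Set $Z_0=1$. Draw *symbols* $Z_1,\dots,Z_R\in[n]$ and *masks* $\mu_{\alpha,\lambda}\in[n^{\lambda+1}]$, for all digits $\alpha$ and all $\lambda\in[d]$, independently and uniformly. On $\mathbb R^{d+1}$ define $\ell_t(y)=y_0+\sum_\lambda t_\lambda y_\lambda$. For $\alpha=(l,\tau)$ put
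$$
v_\alpha=\Big(Z_\tau-\sum_\lambda t(\tau)_\lambda\,\mu_{\alpha,\lambda},\ \mu_{\alpha,1},\dots,\mu_{\alpha,d}\Big).
$$
Then
$$
\ell_t(v_\alpha)=Z_\tau+\sum_\lambda\big(t_\lambda-t(\tau)_\lambda\big)\mu_{\alpha,\lambda},\qquad|\ell_t(v_\alpha)|\le2n^{d+1}. \tag{2}
$$

A digit $\alpha=(l,\tau)$ is *live in stage $t$* if $t(\tau)\le t$ and $\operatorname{lev}(t(\tau),t)\le l$. The stages of distinct digits in one register differ by a non-zero multiple of $2^l$. Hence each register has at most one live digit. For the same reason, if $\alpha'=(l,\tau')$ is a predecessor of a live $\alpha$, then
$$
\lambda:=\operatorname{lev}(t(\tau'),t(\tau))=\operatorname{lev}(t(\tau'),t)>l. \tag{3}
$$
We call $\ell_{t(\tau)}(v_{\alpha'})$ the *share* of $\alpha'$ in stage $t$, and put $\operatorname{ad}(\alpha')=\lceil\tau'\rceil_\lambda$. By (2), the share equals the *leading mask* $\mu_{\alpha',\lambda}$ plus a shift of modulus at most $2n^\lambda$. The shift depends only on $Z_{\tau'}$ and on the masks of $\alpha'$ with index below $\lambda$.

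A *table with address $\tau$ and content $z$* is an array indexed by $[n]$ whose entry at $Z_\tau$ is $z$. Its other entries are fresh independent uniform elements of a stated range. There are $2T$ *parties* $(t,\varepsilon)$, with $\varepsilon\in\{0,1\}$. Party $(t,\varepsilon)$ receives:

- for each $\tau\in I_t$ of parity $\varepsilon$, a table $F_\tau$ with address $\tau-1$, content $Z_\tau$ and range $[n]$;
- for each predecessor $\alpha'$ of a digit live in stage $t$, its own table $H_{\alpha'}$ with address $\operatorname{ad}(\alpha')$, content the share of $\alpha'$, and range $[n^{\lambda+1}]$, with $\lambda$ as in (3).

Note that a party holding a table with address $\tau\ge1$ never holds $F_\tau$.

**Step 2: the last symbol stays hidden.** Suppose that the parties run a deterministic protocol with $r<R$ rounds and at most $Nb$ bits in total per round. We claim that any set of at most two integers computed from the transcript contains $Z_R$ with probability at most $1/50$.

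Say that $Z_\tau$ is *released* at time $\tau$, and $\mu_{(l,\tau),\lambda}$ at time $\lceil\tau\rceil_\lambda+1$. Let $W_\tau$ collect the variables released by time $\tau$, and let $W=W_{R+1}$.

First fix one party $p$, with tables $X$. Its *modified law* of $W$ is obtained by drawing its shares, in place of their leading masks, independently and uniformly from their ranges. Each digit contributes at most one share, so the modified law is within $4R/n$ of the true law in total variation. A shift is determined by variables released no later than the leading mask. Replacing leading masks by shares is therefore a bijective change of coordinates in every $W_\tau$.

Work in these coordinates and under the modified law. Call a variable *held* if it is the content of a table of $p$. By induction on time, all table entries and all unheld variables are independent and uniform, and the held variables are obtained by looking them up.

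Let $1\le j\le r$, and let $M$ be a string of at most $RNb$ bits computed from $X$, $W_{j-1}$ and independent coins. We show that
$$
I(M;W\mid W_j)=\sum_{\tau=j}^{R}I(M;W_{\tau+1}\mid W_\tau)\le R^2Nb/n. \tag{4}
$$
The unheld variables released at time $\tau+1$ are independent of $(X,W_\tau,M)$. So the term for $\tau$ vanishes unless $p$ has tables with address $\tau$. If it does, let $X_\tau(a)$ be the tuple of their entries at $a$, and write $W_\tau=(U,Z_\tau)$. The symbol $Z_\tau$ is unheld and $U$ contains $W_{j-1}$, so $Z_\tau$ is independent of $(X,U,M)$. The tuples $X_\tau(a)$ are independent given $U$. The term therefore equals
$$
\frac1n\sum_aI(M;X_\tau(a)\mid U)\le\frac{RNb}{n},
$$
which proves (4).

Now consider all parties. Let $\pi_{<j}$ be the transcript before round $j$. Let $\kappa_{p,j}$ be the law of the next message of $p$ when its tables are drawn given $W$ and conditioned on agreeing with its messages in $\pi_{<j}$. Define $\bar\kappa_{p,j}$ in the same way, but with the tables drawn given only $W_j$, under the modified law of $p$. Conditional laws on null events are chosen arbitrarily.

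Given $W$, the parties' tables are independent. The true transcript law $P_W$ is thus the product of all the kernels $\kappa_{p,j}$. Let $Q_W$ be the product of all the $\bar\kappa_{p,j}$. Let $Q_W^p$ use $\kappa$ for party $p$ and $\bar\kappa$ for the others. On the support of $Q_W$ we have $P_W/Q_W=\prod_p(Q^p_W/Q_W)$. Since $(1-\prod_pz_p)^+\le\sum_p(1-z_p)^+$ for $z_p\ge0$,
$$
\operatorname{TV}(P_W,Q_W)\le\sum_p\operatorname{TV}(Q^p_W,Q_W).
$$

To bound one summand, draw $W$ and the tables of $p$ under its modified law. Let $p$ follow the protocol and let the others use $\bar\kappa$. Given $W$, the transcript has law $Q^p_W$. Before round $j$, the other parties use only the transcript and $W_{j-1}$. Consequently, the message $M_j$ of $p$ has law $\bar\kappa_{p,j}$ given $(\pi_{<j},W_j)$, and (4) applies to $M=(\pi_{<j},M_j)$. The chain rule gives
$$
\mathbb E\operatorname{KL}(Q^p_W\,\|\,Q_W)=\sum_{j\le r}I(M_j;W\mid\pi_{<j},W_j)\le R^3Nb/n.
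$$
We apply Pinsker's inequality and return to the true law of $W$ at a cost of $4R/n$. Finally, $Q_W$ depends only on $W_r$, which is independent of $Z_R$. The success probability is therefore at most
$$
2/n+2T\big(\sqrt{R^3Nb/n}+4R/n\big)\le1/50.
$$

**Step 3: a linear system.** Give each register a vector variable in $\mathbb R^{d+1}$, and write $y_\alpha$ for the variable of the register of $\alpha$. A *guess* is a vector $h\in[n]^R$, extended by $h_0=1$. For a live digit $\alpha=(l,\tau)$ and $a\in[n]$, a party can form the affine function
$$
\Gamma_\alpha(a)=2a\Big(\ell_{t(\tau)}(y_\alpha)-\sum_{\alpha'\text{ predecessor of }\alpha}\sigma_{\alpha'}H_{\alpha'}(h_{\operatorname{ad}(\alpha')})\Big)-a^2\sigma_\alpha .
$$
Let $\mathcal S_{l,t}$ be the set of digits $(\lambda,\tau)$ with $t(\tau)<t$ and $\lambda=\max\{l,\operatorname{lev}(t(\tau),t)\}$. We call them *selectors*. They are live in stage $t$. Put
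$$
\Sigma_{l,t}=\Lambda^2\sum_{(\lambda,\tau)\in\mathcal S_{l,t}}\Gamma_{\lambda,\tau}(h_\tau),\qquad A_l=\Lambda^{2^{l+1}-1}.
$$
For $\tau\in I_t$, let $c_{l,\tau}\in[g]$ be the number of multiples of $2^l$ in $I_t$ that are at least $\tau$.

For every $l\in[d]$, every stage $t$ and every guess $h$, impose the following inequalities on new scalar variables $e_{l,t,0}$, $e_{l,t,1}$ and $e_{l,t}$:
$$
e_{l,t,\varepsilon}\ge\Sigma_{0,t}+\sum_{\tau\in I_t,\ \tau\equiv\varepsilon\ (2)}c_{l,\tau}\big[\Gamma_{0,\tau-1}(h_{\tau-1})-\Gamma_{0,\tau}(F_\tau(h_{\tau-1}))\big], \tag{5}
$$
$$
e_{l,t}\ge\Sigma_{l,t}+\sum_{\tau\in I_t,\ 2^l\mid\tau}\big[A_l\Gamma_{0,\tau}(h_\tau)-\Gamma_{l,\tau}(h_\tau)\big]. \tag{6}
$$
In (5), the term $\Gamma_{0,\tau-1}$ is omitted for $\tau=tg+1$. Party $(t,\varepsilon)$ owns (5) and party $(t,0)$ owns (6), each using its own tables.

Define linear forms in the $e$-variables recursively by
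$$
E_{l,t}=e_{l,t}+A_l(e_{l,t,0}+e_{l,t,1})+\Lambda^2\sum_{t'<t}\big(2A_lE_{\operatorname{lev}(t',t),t'}+E_{\max\{l,\operatorname{lev}(t',t)\},t'}\big). \tag{7}
$$
With one more variable $e$, impose for all $h$
$$
e\ge\sum_{\tau\in I_{T-1},\ 2^d\mid\tau}\Gamma_{d,\tau}(h_\tau),\qquad e+E_{d,T-1}\le0. \tag{8}
$$
Digits of level $d$ have no predecessors. Thus (8) involves no tables and is public.

**Step 4: every solution reveals $Z_R$.** For the guess $h=Z$, every table returns its content. For a digit $\alpha$ of time $\tau$, $\Gamma_\alpha(Z_\tau)$ then becomes an affine function $\phi_\alpha$ that does not depend on the party. Let $\Phi_{l,t}$ be the sum of $\phi_\alpha$ over the digits of level $l$ and stage $t$.

Take $h=Z$ and add (5) for both parities. The bracketed terms telescope to $-\sum_{\tau\in I_t,\,2^l\mid\tau}\phi_{0,\tau}$. Multiplying by $A_l$ and adding (6) gives
$$
e_{l,t}+A_l(e_{l,t,0}+e_{l,t,1})\ge-\Phi_{l,t}+\Lambda^2\sum_{t'<t}\big(2A_l\Phi_{\operatorname{lev}(t',t),t'}+\Phi_{\max\{l,\operatorname{lev}(t',t)\},t'}\big).
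$$
Induction on $t$ now yields
$$
E_{l,t}\ge-\Phi_{l,t}, \tag{9}
$$
with equality if all the inequalities (5) and (6) with $h=Z$ are tight.

By (8) and (9), $e\le\Phi_{d,T-1}$. So $h=Z$ maximises the sum in (8). In particular, $Z_R$ maximises $2a\,\ell_{T-1}(y_{d,R})-a^2\sigma_{d,R}$ over $a\in[n]$. This function is strictly concave in $a$, so a solution determines $Z_R$ up to two candidates.

**Step 5: a solution exists.** Give each register the value $\sum\sigma_\alpha v_\alpha$, summed over its digits. Choose the $e$-variables so that the inequalities with $h=Z$ are tight. Equality in (9) gives $e+E_{d,T-1}=0$. It remains to show that no guess gives a larger right-hand side than $h=Z$.

When the tables return their contents, the parenthesis in $\Gamma_\alpha$ equals $\sigma_\alpha(Z_\tau+\theta)$. Here $\theta$ comes from the later digits of the register, and $|\theta|\le4n^{d+1}/\Lambda\le1/4$. In that case, for $a\ne Z_\tau$,
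$$
-2n^2\sigma_\alpha\le\Gamma_\alpha(a)-\Gamma_\alpha(Z_\tau)=\sigma_\alpha\big(2(a-Z_\tau)\theta-(a-Z_\tau)^2\big)\le-\sigma_\alpha/2. \tag{10}
$$
This settles (8).

Consider (5) or (6). Each summand with a positive coefficient has the form $c'\Gamma_\alpha(h_\tau)$, where $\tau$ is the time of $\alpha$. These times are distinct. Put $w_\tau=c'\sigma_\alpha$. A coordinate $h_\tau$ with $\tau\ge1$ can occur in two other ways. It can occur in the argument of a negative summand $-c''\Gamma_{\alpha'}$. It can also occur in the table of a predecessor $\alpha'$, inside a summand with coefficient $\pm c''$. We claim that in both cases $w_\tau$ is defined and
$$
c''\sigma_{\alpha'}\le w_\tau/\Lambda. \tag{11}
$$

For negative summands, (11) follows from $\sigma_{0,\tau-1}=\Lambda\sigma_{0,\tau}$ and $A_l\sigma_{0,\tau}=\Lambda\sigma_{l,\tau}$. For the first time of a stage $t\ge1$, use the selector of time $tg$.

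For predecessors, note that $\lceil\tau'\rceil_\lambda\le\tau'+2^\lambda-1$ implies
$$
\sigma_{\lambda,\lceil\tau'\rceil_\lambda}\ge\Lambda\sigma_{l',\tau'}\qquad\text{whenever }\lambda>l'. \tag{12}
$$
Put $l_0=0$ in (5) and $l_0=l$ in (6). Let $\alpha'=(l',\tau')$, with $\lambda$ as in (3). There are two cases.

- The summand is not one of the terms $A_l\Gamma_{0,\tau}$ of (6). Then $c''\le\Lambda^2$ and $\lambda>l'\ge l_0$. So $(\lambda,\operatorname{ad}(\alpha'))\in\mathcal S_{l_0,t}$, and (12) gives (11).
- The summand is one of those terms. Then $2^l\mid\tau'$ and $c''\sigma_{\alpha'}=\Lambda\sigma_{l,\tau'}$. If $\lambda\le l$, then $\operatorname{ad}(\alpha')=\tau'$ and $(l,\tau')$ is a selector. If $\lambda>l$, then $(\lambda,\operatorname{ad}(\alpha'))$ is a selector and (12) applies. Either way, $w_{\operatorname{ad}(\alpha')}\ge\Lambda^2\sigma_{l,\tau'}$.

Pass from $Z$ to $h$ by first changing the arguments of the functions $\Gamma$, and then the entries read from the tables $H$. By (10), each $h_\tau\neq Z_\tau$ loses at least $w_\tau/2$ in its positive summand. By (10) and (11), it gains at most $2n^2w_\tau/\Lambda$ in at most one negative summand. It also gains at most $2n\cdot4n^{d+1}w_\tau/\Lambda$ in each of fewer than $2R$ table entries. Its total gain is at most $(16R+1)w_\tau/n<w_\tau/2$. So the point is feasible.

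**Step 6: the game.** We first make the coefficients short. Let $B_t$ be the maximum over $l$ of the sum of the coefficients of $E_{l,t}/A_l$. By (7),
$$
B_t\le3+3\Lambda^2\sum_{t'<t}A_{\operatorname{lev}(t',t)}B_{t'}.
$$
Put $\psi(t)=8\sum_{j=0}^{d-1}2^j\lfloor t/2^j\rfloor\le8dT$. If $t'<t$ and $\operatorname{lev}(t',t)=\lambda$, then $\psi(t)-\psi(t')\ge2^{\lambda+2}\ge(2^{\lambda+1}-1)+5$. Induction gives $B_t\le\Lambda^{1+\psi(t)}$. Thus the coefficients of $E_{d,T-1}$ are integers in $[0,\Lambda^{10dT}]$.

Expand them in base $\Lambda$, so that $e+E_{d,T-1}=\sum_{j=0}^J\Lambda^jE^{(j)}$ with $J=10dT$. Replace the last inequality of (8) by
$$
z_J=E^{(J)},\qquad z_j=\Lambda z_{j+1}+E^{(j)}\quad(j<J),\qquad z_0\le0 .
$$
The factor $A_l$ in (6) multiplies only $g/2^l$ registers over all stages. For each of them, introduce the vectors $\Lambda y,\Lambda^2y,\dots,A_ly$ as new variables, linked by public equations. The system now has $O(gd^2)$ scalar variables and integer coefficients of modulus below $\Lambda^3$. Write each equation as two inequalities.

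For each variable $z$ and each $0\le j<3\log\Lambda$, create two *positive* and two *negative* agents of type $(z,j)$. This uses $O(gd^3\log n)$ agents, which is at most $N/2$ for small $c_1$. The remaining agents are *spare*. Set $u_{\mathcal N}=0$, and impose the public inequality $x(S)\ge0$ for:

- each spare singleton;
- each pair of agents of the same type and opposite signs;
- each triple formed by the two agents of one sign and type $(z,j)$, and one agent of the other sign and type $(z,j+1)$.

Each of these pairs and singletons belongs to a partition of $\mathcal N$ into such sets, so efficiency makes them all tight. Together with the triples, this forces spare agents to receive $0$ and agents of type $(z,j)$ to receive $\pm2^jz$, for some real value of $z$. By binary expansion of its coefficients, each inequality of the system now reads $x(S)\ge\gamma$ for a coalition $S$. Choose a distinct spare agent $o_p$ for each party $p$, and add it to the coalitions of the inequalities owned by $p$.

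The support $\Xi$ consists of a state $0$ and one state for each party. In state $0$, the value of $S$ is the largest $\gamma$ among the public inequalities on $S$. In state $p$, the inequalities of $p$ are included as well. Coalitions without an inequality get a fixed negative value, low enough that the point of Step 5 always satisfies them. That point lies in the core of every state, so Assumption 1(ii) holds. The values can be taken to be multiples of $\Lambda^{-R}$ of modulus $\Lambda^{O(dT)}$. After scaling, $L=O(N^2)$.

Steps 2 and 4 give the following fact, after fixing the coins of the protocol.

> **(∗)** Suppose that the data of each agent are determined by the tables of one party, fixed in advance. Then a protocol with fewer than $R$ rounds outputs an efficient allocation satisfying all the inequalities with probability at most $1/50$ over the tables and coins.

Let $o_p$ draw only state $p$, and let all other agents draw only state $0$. There are $2T\le m$ agents with non-public data, and $C(G_K)$ enforces all the inequalities. The theorem follows from (∗) by averaging over the tables. ∎

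When the scenario core is non-empty, the $\zeta$-core program of Pantazis et al. (2023) returns one of its points. Solving that program exactly is therefore subject to the same bound. Theorem 1 says nothing about allocations that meet the inequalities only up to a fixed tolerance.

### 3.2 Random multi-samples and PAC stability

The difficulty is not confined to unlikely multi-samples.

**Theorem 2.** Let $b$ be bounded by a fixed polynomial in $N$. There is $c>0$ such that the following holds for large $N$. In each case below, every protocol with at most the stated number of rounds succeeds with probability below $1/10$, over samples and coins, on some game satisfying Assumption 1 with $L=O(N^2)$.

1. All $K_i=1$, the task is to find a point of $C(G_K)$, and there are $cN^2/\log^8N$ rounds.
2. All $K_i$ equal an arbitrary $k\ge1$, the task is the same, and there are $cN^{3/2}/\log^9N$ rounds.
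3. The sizes $K_i\in\{1,N^2\}$ are suitably chosen, the task is to find an efficient $x$ with $V(x)<1/N$, and there are $cN^2/\log^8N$ rounds.

In case 3, with probability $1-o(1)$ every point of $C(G_K)$ has $V(x)=0$.

*Proof:* The labels of the sampled states are independent of the tables. We may therefore condition on them before applying (∗).

In cases 1 and 2, add all spare agents to every coalition owned by a party. Give each party's state probability $4\ln N/(Nk)$, with $k=1$ in case 1, and give the rest to state $0$. Take $m=N$ in case 1 and $m=\lfloor\sqrt N/\log^2N\rfloor$ in case 2. In both cases $T=o(N/\log N)$, so this defines a probability law.

There are at least $N/2$ spare agents, so they all miss a given party's state with probability at most $N^{-2}$. Hence $C(G_K)$ enforces all the inequalities with probability $1-o(1)$. In case 1, no agent draws two states. In case 2, some agent has two non-zero draws with probability at most $N(4m\ln N/N)^2=o(1)$. Outside these events, (∗) applies.

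In case 3, use the game of Theorem 1 with $m=N$ and the uniform law on the $2T$ party states. The agents $o_p$ draw $N^2$ samples each, and the others draw one. Agent $o_p$ belongs to no coalition owned by another party, so (∗) applies whatever states are drawn. An efficient $x$ with $V(x)<1/N$ lies in the core of every state, and thus satisfies all the inequalities. Finally, with probability $1-o(1)$ each $o_p$ draws state $p$. Then $C(G_K)$ is the intersection of the cores of all states. ∎

### 3.3 Compression sets

Fix a convex function $f:\mathbb R^N\to\mathbb R$. Order allocations lexicographically by $(f(x),x_1,\dots,x_N)$, and let $x^*$ be the least point of $C(G_K)$. A set of samples is a *compression set* for $x^*$ if using only these samples gives the same least point.

**Corollary 1.** Let all $K_i=2^N$. Suppose that after $r$ rounds each agent marks at most $q$ of its samples. Suppose also that, on every instance with $L=O(N^2)$, the marked samples form a compression set for $x^*$ with probability at least $1/10$. If $b$ and $q$ are polynomial in $N$, then $r=\Omega(N^2/\log^8N)$. If $r=0$, then $q\ge2^{\Omega(N)}$.

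*Proof:* Split state $p$ into states that each differ from state $0$ in one coalition. Let $o_p$ draw all of them, and let the other agents draw state $0$. The scenario core is unchanged, and a sample is now described by $O(N^2)$ bits. One further round, with messages of $O(qN^2)$ bits, publishes the marked samples and hence $x^*$. Apply (∗) for messages of $b+O(qN^2)$ bits. Taking $m=N$ gives the first claim. For $r=0$, taking $m=4$ forces $N/\log(qN)=O(1)$. ∎

Thus the exponential output of Algorithm 1 of Pantazis et al. (2023) cannot be avoided without communication, even if only one allocation has to be preserved.

## 4. A matching distributed algorithm

### 4.1 The case of private samples

We use the reweighting method of Clarkson (1995), with a large multiplier as in Assadi et al. (2019). The gain comes from placing weights on groups of inequalities. The count below is the analogue of the $N!$ bound of Derks and Kuipers (2002) on the vertices of a core.

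**Lemma 1.** For each agent $i$ there are at most $N!$ sets of $N$ of its inequalities $x(S)\ge\hat u_i(S)$, called *bases*, such that every non-negative combination of its inequalities is implied by a single basis.

*Proof:* The inequalities define a non-empty polyhedron $P_i\subseteq\mathbb R^N$. It is pointed, because the indicator vectors $\mathbf 1_S$ with $S\ni i$ span $\mathbb R^N$. After a generic perturbation of the right-hand sides, each vertex has exactly $N$ tight inequalities, which we take as a basis $B$. The normal cones of distinct vertices have disjoint interiors. So do the simplices $\operatorname{conv}(\{0\}\cup\{\mathbf 1_S:S\in B\})$. Each lies in the unit cube and has volume at least $1/N!$, which gives the count.

Let the perturbation tend to zero along a sequence on which the family of bases is constant. For each basis $B$, the point $x_B$ at which its unperturbed inequalities are tight then lies in $P_i$. If $a^\top x\ge\gamma$ is a non-negative combination, then $a$ lies in the normal cone of some $B$. That basis implies $a^\top x\ge a^\top x_B\ge\gamma$. ∎

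**Algorithm 1** (with parameter $r$).

1. Every agent publishes $\hat u_i(\{i\})$. Let $D$ be the polytope of efficient allocations satisfying these inequalities and those of the agents with public data.
2. Each data holder lists its *items*. These are its single inequalities, with weight $N^{-|S|}+2^{-N}$, and its bases, with weight $1/N!$.
3. In each round $j=1,\dots,r$, each data holder publishes $rN^2$ items, drawn independently in proportion to their weights. Let $x^{(j)}$ be the least point of $D$ satisfying the items of this round. Each data holder multiplies by $N$ the weight of each of its items that $x^{(j)}$ violates.
4. Output the greatest of $x^{(1)},\dots,x^{(r)}$.

**Theorem 3.** Under Assumption 1, with $m\ge1$ data holders and a suitable $r=O(\min\{mN,\,N^2/\log N\})$, Algorithm 1 returns $x^*$ with probability at least $2/3$ for every multi-sample. Its messages have $O(N^5(N+L))$ bits.

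*Proof:* Let $\mathcal H$ be any family of the data holders' inequalities, with least point $x^\circ$ in $D$. The allocations strictly below $x^\circ$ form a convex set. Consider the finitely many least points of subfamilies of $\mathcal H$ that differ from $x^\circ$. Their convex hull is disjoint from the feasible polytope, so a hyperplane strictly separates the two.

By linear programming duality, on efficient allocations the separating inequality follows from a non-negative combination of at most $N$ defining inequalities. Those defining $D$ hold on the convex hull and can be dropped. We obtain at most $N$ *witnesses* in $\mathcal H$. One fixed non-negative combination of them is violated by every least point of a subfamily, other than $x^\circ$.

In particular, at most $N$ items of any list change its least point when removed individually. Condition on the past and on the other agents' draws. By exchangeability, as in Gärtner and Welzl (2001), one more item drawn by agent $i$ would be violated by $x^{(j)}$ with probability at most $N/(rN^2+1)$. So the agent's expected total weight grows by a factor of at most $1+1/r$ per round. That total starts at no more than $3$. By Markov's inequality, with probability at least $2/3$ the final weights of all agents sum to at most $25N$.

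Now take the witnesses for the family of all inequalities. Collect some or all of them into groups, each held by a single agent. By Lemma 1, each group's part of the combination is implied by one basis of that agent. Keep the other witnesses as single items. We obtain at most $N$ items such that every $x^{(j)}\ne x^*$ violates one of them.

Let $\omega$ be the product of their initial weights. If the bound $25N$ holds and no iterate equals $x^*$, then $N^r\omega\le(25N)^N$. No iterate is above $x^*$, so the algorithm succeeds with probability at least $2/3$ once
$$
r\log N>N\log(25N)+\log(1/\omega). \tag{13}
$$
One group per data holder gives $\log(1/\omega)\le mN\log N$. Using no groups gives $\log(1/\omega)\le N^2$. A message contains at most $rN^3$ inequalities of $O(N+L)$ bits each. ∎

When all agents are data holders and the algorithm succeeds, marking one maximising sample for each published inequality gives a compression set of polynomial size. The round bound of Corollary 1 is therefore also tight up to logarithmic factors.

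### 4.2 The case of shared samples

Suppose now that all agents use the same multi-sample, while each still sees only the values of its own coalitions.

**Theorem 4.** With shared samples, under Assumption 1(ii) and (iii), Algorithm 1 with a suitable $r=O(N^{3/2})$ returns $x^*$ with probability at least $2/3$.

*Proof:* Each witness is now held by every member of its coalition. While some agent belongs to at least $\sqrt N$ ungrouped witnesses, form a group from them. This creates at most $\sqrt N$ groups. Afterwards each agent belongs to fewer than $\sqrt N$ ungrouped witnesses, so the sizes of their coalitions sum to at most $N^{3/2}$. Therefore
$$
\log(1/\omega)\le\sqrt N\log N!+N^{3/2}\log N\le2N^{3/2}\log N,
$$
and (13) gives the claim. ∎

## 5. Conclusion

With polynomial messages and $m$ data holders, finding an exact point of the scenario core takes $mN$ rounds in the worst case, up to logarithmic factors. Fully private sampling thus requires nearly $N^2$ rounds, whereas shared sampling requires $O(N^{3/2})$. We have not determined whether the exponent $3/2$ is optimal for shared samples. For random private samples of a common size $k\ge2$, the exponent lies between $3/2$ and $2$, and its value remains open.
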